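\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{The Masked Matrix Separation Problem:\\ A Short Proof of Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chen and Wang gave an incoherence condition under which a convex program separates a low rank matrix from a masked sparse matrix. We prove their theorem by adding two elementary inequalities, one for each term of the objective, without constructing a dual certificate. The argument also relaxes their condition $\mu\xi<(1-3\delta)/6$ to $\mu\xi<(1-2\delta)/4$. The theorem allows the columns of the mask to be rescaled, and in general the $\ell_1$ norm must be weighted accordingly, although the original statement omits the weights. We show that the statement without weights is true when the scaling has condition number at most $2$, and has counterexamples for every larger condition number.
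\end{abstract}

\section{Introduction}

Separating a low rank matrix from a sparse one is the basic task of robust principal component analysis \cite{C11, CLMW11}. In the masked version studied by Chen and Wang \cite{CW25}, the sparse part is seen only through a known matrix $H\in\R^{m\times p}$. One observes
\begin{equation}\label{equ:r}
M_0=L_0+HS_0,
\end{equation}
with $L_0\in\R^{m\times n}$ of low rank and $S_0\in\R^{p\times n}$ sparse, and solves
\begin{equation}\label{equ:p}
\min_{S,L}\ \gamma\|S\|_1+\|L\|_*\quad\text{subject to }L+HS=M_0.
\end{equation}

Their main result \cite[Theorem 2.7]{CW25} assumes that $G=HD$, for some invertible diagonal matrix $D$, has the restricted infinity norm property with constant $\delta<1/3$, and that
\begin{equation}\label{equ:cw}
\mu_G(S_0)\,\xi_G(L_0)<\frac{1-3\delta}{6}.
\end{equation}
(The definitions are recalled in Section \ref{sec:sep}.) It asserts that $(S_0,L_0)$ is then the only minimizer of \eqref{equ:p} for some $\gamma>0$. The purpose of this note is to give a short proof.

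One point in the statement has to be corrected. The proof in \cite{CW25} goes through \cite[Proposition 2.4]{CW25}, where the constraint is $L+GS=M_0$. Written in terms of $H$, the program treated there is
\begin{equation}\label{equ:pD}
\min_{S,L}\ \gamma\|D^{-1}S\|_1+\|L\|_*\quad\text{subject to }L+HS=M_0.
\end{equation}
If $D$ is a multiple of the identity, this is \eqref{equ:p} with another value of $\gamma$. For general $D$ the two programs differ, and the assertion about \eqref{equ:p} can fail. We treat both programs by one argument.

\subsection{Related Work and Contributions}

For $H=D=I$ and $\delta=0$, the theorem is due to Chandrasekaran, Sanghavi, Parrilo and Willsky \cite[Theorem 2]{C11}. Also for $H=I$, Cand\`es, Li, Ma and Wright \cite{CLMW11} treat random supports, and Hsu, Kakade and Zhang \cite{HKZ11} give deterministic guarantees in terms of other incoherence parameters, which allow much denser supports than \cite{C11}. The model \eqref{equ:r} was analyzed under restricted isometry or frame conditions in \cite{MMG13, RLH19}. Chen and Deen \cite{CD25} develop algorithms for \eqref{equ:p} and apply the case $D=I$ of the theorem, which the correction above does not affect.

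The proof in \cite{CW25} adapts that of \cite{C11} and has four steps. It shows that two subspaces meet only at zero, that a dual certificate implies uniqueness, that the linear equations for the certificate are solvable, and that the solution is small enough. The last step requires solving a coupled pair of norm inequalities. The proof below needs none of these steps, and we know of no earlier proof that avoids them. It consists of Lemma \ref{lem:key} and the triangle inequality, and it gives the following.
\begin{itemize}
\item For \eqref{equ:pD} with any $D$, recovery is exact once $\mu_G(S_0)\xi_G(L_0)<(1-2\delta)/4$, which is weaker than \eqref{equ:cw}. The admissible range of $\gamma$ contains the one in \cite{CW25}. See Corollary \ref{cor:cw}(a) and Remark \ref{rem:gamma}.
\item For \eqref{equ:p}, the statement of \cite{CW25} holds as printed when $D$ has condition number at most $2$, and fails for every larger condition number. See Corollary \ref{cor:cw}(b) and Proposition \ref{pro:sharp}.
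\end{itemize}

Several ingredients are borrowed. Splitting the $\ell_1$ error along the support is the usual null space argument of compressed sensing \cite{CDD09}. The subgradients of the nuclear norm are described in \cite{W92}, and subgradients that depend on the error already occur in the uniqueness step of \cite{C11, CLMW11, CW25}. The idea that the certificate equations need only hold approximately appears in \cite{G11, CLMW11}. The closest estimate to ours that we know is in \cite{HKZ11}, where the composition of the projections onto the two tangent spaces is bounded in the entrywise $\ell_1$ norm and used together with a certificate. What is added here is the choice of test matrix in Lemma \ref{lem:key}, which makes the certificate unnecessary.

\section{Main Results}

\subsection{Notations and Preliminaries}

We write $\|A\|$ and $\|A\|_*$ for the spectral and nuclear norms, and $\|A\|_1$ and $\|A\|_\infty$ for the entrywise norms. With $\langle A,B\rangle=\tr(A^TB)$, the standard duality inequalities are
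\begin{equation}\label{equ:holder}
|\langle A,B\rangle|\leq\|A\|\,\|B\|_*,\qquad |\langle A,B\rangle|\leq\|A\|_\infty\|B\|_1.
\end{equation}
The function $\sign$ acts entrywise, with $\sign(0)=0$. The orthogonal projection onto a subspace $E$ is $P_E$, and $\one_k\in\R^k$ is the all-ones vector. For an invertible diagonal matrix $D$, let
$$d_{\min}=\min_i|D_{ii}|,\qquad d_{\max}=\max_i|D_{ii}|,\qquad \kappa(D)=d_{\max}/d_{\min}.$$

Let $\Omega$ be the space of $p\times n$ matrices that vanish wherever $S_0$ does. Let $L_0=U\Sigma V^T$ be a reduced singular value decomposition, where $U$ and $V$ have $r=\operatorname{rank}(L_0)$ columns, and let
$$\Tc=\{UX^T+YV^T: X\in\R^{n\times r},\ Y\in\R^{m\times r}\}$$
be the tangent space at $L_0$. (If $L_0=0$, then $\Tc=\{0\}$ and $UV^T=0$.) The space $\Tc$ contains $L_0$ and $UV^T$, and $P_{\Tc^\perp}(X)=(I-UU^T)X(I-VV^T)$.

We need one familiar fact \cite{W92}. If $\|X\|\leq t$, then $W=tUV^T-P_{\Tc^\perp}(X)$ satisfies
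\begin{equation}\label{equ:W}
\langle W,L_0\rangle=t\|L_0\|_*\quad\text{and}\quad\|W\|\leq t.
\end{equation}
The equality holds because $L_0\in\Tc$ and $\langle UV^T,L_0\rangle=\tr\Sigma$. For the inequality, the two terms of $W$ have orthogonal ranges, so every $x\in\R^n$ satisfies
$$\|Wx\|_2^2\leq t^2\|V^Tx\|_2^2+t^2\|(I-VV^T)x\|_2^2=t^2\|x\|_2^2.$$

\subsection{Separable Conditions}\label{sec:sep}

The definitions are those of \cite{CW25}. For $G\in\R^{m\times p}$, put
\begin{equation}\label{equ:muxi}
\mu=\mu_G(S_0):=\max_{\substack{A\in\Omega\\ \|A\|_\infty\leq1}}\|GA\|,\qquad
\xi=\xi_G(L_0):=\max_{\substack{B\in\Tc\\ \|B\|\leq1}}\|G^TB\|_\infty.
\end{equation}

\begin{definition}
Let $0\leq\delta<1$. The matrix $G$ has the \emph{$S_0$-$\delta$-restricted infinity norm property} ($S_0$-$\delta$-RINP) if
\begin{equation}\label{equ:rinp}
\|(I-G^TG)A\|_\infty\leq\delta\|A\|_\infty\quad\text{for all }A\in\Omega.
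\end{equation}
\end{definition}

A perturbation $N$ of $S_0$ can lower the $\ell_1$ norm only through its part $P_\Omega N$ on the support. The next lemma shows that this same part raises the nuclear norm, up to a small multiple of $\|N\|_1$.

\begin{lemma}\label{lem:key}
Suppose $G$ has the $S_0$-$\delta$-RINP. Let $t\geq\mu$ and $\theta=\delta+(t+\mu)\xi$. Then for every $N\in\R^{p\times n}$,
\begin{equation}\label{equ:nuc}
t\big(\|L_0-GN\|_*-\|L_0\|_*\big)\geq\|P_\Omega N\|_1-\theta\|N\|_1.
\end{equation}
\end{lemma}

\begin{proof}
Set
$$Z=\sign(P_\Omega N),\qquad W=tUV^T-P_{\Tc^\perp}(GZ).$$
Since $Z\in\Omega$ and $\|Z\|_\infty\leq1$, we have $\|GZ\|\leq\mu\leq t$, so \eqref{equ:W} holds. The matrix $W+GZ=tUV^T+P_\Tc(GZ)$ lies in $\Tc$, and its spectral norm is at most $\|W\|+\|GZ\|\leq t+\mu$. By \eqref{equ:rinp} and the definition of $\xi$,
$$\|Z+G^TW\|_\infty=\|(I-G^TG)Z+G^T(W+GZ)\|_\infty\leq\delta+(t+\mu)\xi=\theta.$$
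Therefore, by \eqref{equ:holder} and \eqref{equ:W},
\begin{align*}
t\|L_0-GN\|_*&\geq\langle W,L_0-GN\rangle\\
&=t\|L_0\|_*+\langle Z,N\rangle-\langle Z+G^TW,N\rangle\\
&\geq t\|L_0\|_*+\|P_\Omega N\|_1-\theta\|N\|_1.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:main}
Let $M_0=HS_0+L_0$. Suppose $G=HD$ has the $S_0$-$\delta$-RINP, where $D$ is invertible and diagonal, and let $\kappa=\kappa(D)$. If
\begin{equation}\label{equ:inc}
\delta+2\mu_G(S_0)\xi_G(L_0)<\frac{1}{1+\kappa},
\end{equation}
then there is $\gamma>0$ for which $(S_0,L_0)$ is the unique minimizer of \eqref{equ:p}.
\end{theorem}

\begin{proof}
Take $t=\mu$ if $\mu>0$, and a sufficiently small $t>0$ if $\mu=0$, so that $\theta=\delta+(t+\mu)\xi<1/(1+\kappa)$. Let
$$\gamma=\frac{1}{t(d_{\min}+d_{\max})},\qquad f(S,L)=\gamma\|S\|_1+\|L\|_*.$$
Every feasible pair has the form $(S,L)=(S_0+DN,\,L_0-GN)$. The triangle inequality on the support of $S_0$ gives
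\begin{equation}\label{equ:l1}
\|S\|_1-\|S_0\|_1\geq d_{\min}\|P_{\Omega^\perp}N\|_1-d_{\max}\|P_\Omega N\|_1.
\end{equation}
Substituting $\|P_{\Omega^\perp}N\|_1=\|N\|_1-\|P_\Omega N\|_1$ and dividing by $d_{\min}+d_{\max}$, we get
$$t\gamma\big(\|S\|_1-\|S_0\|_1\big)\geq\frac{\|N\|_1}{1+\kappa}-\|P_\Omega N\|_1.$$
When we add \eqref{equ:nuc}, the terms $\|P_\Omega N\|_1$ cancel:
$$t\big(f(S,L)-f(S_0,L_0)\big)\geq\Big(\frac{1}{1+\kappa}-\theta\Big)\|N\|_1.$$
The right side is positive unless $N=0$.
\end{proof}

The theorem of Chen and Wang follows, in both of the forms discussed in the introduction.

\begin{corollary}\label{cor:cw}
Let $M_0=HS_0+L_0$. Suppose $G=HD$ has the $S_0$-$\delta$-RINP, where $D$ is invertible and diagonal.
\begin{itemize}
\item[(a)] If $\mu_G(S_0)\xi_G(L_0)<(1-2\delta)/4$, and in particular if \eqref{equ:cw} holds, then $(S_0,L_0)$ is the unique minimizer of \eqref{equ:pD} for some $\gamma>0$.
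\item[(b)] If \eqref{equ:cw} holds and $\kappa(D)\leq2$, then $(S_0,L_0)$ is the unique minimizer of \eqref{equ:p} for some $\gamma>0$.
\end{itemize}
\end{corollary}

\begin{proof}
Condition \eqref{equ:cw} says that $\delta+2\mu\xi<1/3$. This implies \eqref{equ:inc} when $\kappa\leq2$, which proves (b). The condition in (a) says that $\delta+2\mu\xi<1/2$. Since $D^{-1}S_0$ has the same support as $S_0$, Theorem \ref{thm:main} applies to $M_0=G(D^{-1}S_0)+L_0$, with mask $G$ and scaling $I$. The resulting program is \eqref{equ:pD} in the variable $D^{-1}S$.
\end{proof}

For $H=D=I$ and $\delta=0$, part (a) replaces the constant $1/6$ of \cite[Theorem 2]{C11} by $1/4$.

\begin{remark}\label{rem:gamma}
If $\mu>0$, the conclusion of Corollary \ref{cor:cw}(a) holds for every $\gamma$ with
\begin{equation}\label{equ:range}
\frac{\xi}{1-2\delta-2\mu\xi}<\gamma<\frac{1-\delta-2\mu\xi}{\mu}.
\end{equation}
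As above, we may assume $D=I$. For any $\gamma>0$ and $t\geq\mu$, \eqref{equ:nuc} and \eqref{equ:l1} give
$$t\big(f(S,L)-f(S_0,L_0)\big)\geq(t\gamma-\theta)\|P_{\Omega^\perp}N\|_1+(1-\theta-t\gamma)\|P_\Omega N\|_1,$$
so it suffices to have $\theta<t\gamma<1-\theta$. If $\gamma\leq1/(2\mu)$, take $t=1/(2\gamma)$; the lower bound in \eqref{equ:range} then says $\theta<1/2$. If $\gamma>1/(2\mu)$, take $t=\mu$; then $\theta<1/2<t\gamma$, and the upper bound says $t\gamma<1-\theta$. Under \eqref{equ:cw}, the interval \eqref{equ:range} contains the one obtained in the proof in \cite{CW25}, namely
$$\frac{(1+\delta)\xi}{1-3\delta-4\mu\xi}<\gamma<\frac{1-\delta-3\mu\xi}{\mu}.$$
\end{remark}

\section{Conditions on the column scaling}

This section is not needed for the proofs above. It shows that the restriction $\kappa(D)\leq2$ in Corollary \ref{cor:cw}(b) cannot be relaxed.

\subsection{When $H$ has a one-dimensional kernel}

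We rescale the columns of a mask of the type considered in \cite[Example 2.12]{CW25}.

\begin{proposition}\label{pro:sharp}
Let $\kappa\geq1$ and $c>1/(1+\kappa)$. There exist $H$, an invertible diagonal $D$ with $\kappa(D)=\kappa$, and nonzero $S_0,L_0$ such that $G=HD$ has the $S_0$-$\delta$-RINP with $\delta+2\mu\xi<c$, but $(S_0,L_0)$ is not a minimizer of \eqref{equ:p} for any $\gamma>0$.
\end{proposition}

\begin{proof}
Choose positive integers $k<p$ with $1/(1+\kappa)<k/p<c$, and then $n$ with $k/p+2\sqrt{k/n}<c$. Let $m=p$ and
$$G=I-\frac1p\one_p\one_p^T,\qquad D=\diag(\kappa I_k,\,I_{p-k}),\qquad H=GD^{-1},\qquad L_0=\one_p\one_n^T.$$
Let $S_0$ have ones in the first $k$ entries of its first column, and zeros elsewhere. Note that $G$ is an orthogonal projection with $G\one_p=0$.

For $A\in\Omega$, the entries of $(I-G^TG)A=\frac1p\one_p\one_p^TA$ are at most $\frac kp\|A\|_\infty$ in absolute value, and $\|GA\|\leq\|A\|\leq\sqrt k\,\|A\|_\infty$. Thus \eqref{equ:rinp} holds with $\delta=k/p$, and $\mu\leq\sqrt k$. Every $B\in\Tc$ has the form $\one_px^T+y\one_n^T$, so $G^TB=(Gy)\one_n^T$ and
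$$\|G^TB\|_\infty\leq\|Gy\|_2=\frac{\|G^TB\|}{\sqrt n}\leq\frac{\|B\|}{\sqrt n}.$$
Hence $\xi\leq1/\sqrt n$, and $\delta+2\mu\xi<c$.

Let $S_1$ be obtained by subtracting $\kappa^{-1}D\one_p$ from the first column of $S_0$. Since $HD\one_p=0$, the pair $(S_1,L_0)$ is feasible. Its objective value is smaller for every $\gamma>0$, because
\[
\|S_1\|_1=\frac{p-k}{\kappa}<k=\|S_0\|_1.\qedhere
\]
\end{proof}

So the right side of \eqref{equ:inc} cannot be increased for any $\kappa$. (We do not claim that the factor $2$ on its left side is optimal.) When $\kappa>2$ we may take $c=1/3$. All the hypotheses of \cite[Theorem 2.7]{CW25} then hold, and its conclusion for \eqref{equ:p} fails. One instance is $\kappa=4$, $k=1$, $p=4$, $n=625$, where $\delta=1/4$ and $\mu\xi\leq1/25<1/24=(1-3\delta)/6$.

\subsection{When $H$ is diagonal}

The weights can be necessary even for an invertible mask with orthogonal columns. Thus \cite[Corollary 2.10]{CW25}, which is the case $\delta=0$ of the theorem, should also be read as a statement about \eqref{equ:pD}.

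\begin{example}
Let $m=p=n=400$, let $e_1,\dots,e_n$ be the standard basis, and put
$$H=\diag(1,2n,\dots,2n),\qquad D=H^{-1},\qquad S_0=e_1e_1^T,\qquad L_0=\frac1n\one_n\one_n^T.$$
Then $G=I$, $\delta=0$ and $\mu=1$. The matrix $L_0$ is an orthogonal projection, and every $B\in\Tc$ equals $L_0B+(I-L_0)BL_0$. Hence
$$|B_{ij}|\leq\big(\|L_0e_i\|_2+\|L_0e_j\|_2\big)\|B\|=\frac{2}{\sqrt n}\|B\|,$$
and $\mu\xi\leq1/10<1/6$.

The objective of \eqref{equ:p} at $(S_0,L_0)$ is $\gamma+1$. If $\gamma>1$, the feasible pair $(0,M_0)$ does better, since $\|M_0\|_*\leq2$. If $\gamma\leq1$, let
$$L=\frac1n e_1\one_n^T,\qquad S=S_0+\frac{1}{2n}(L_0-L).$$
The first row of $L_0-L$ is zero, so $H(S-S_0)=L_0-L$ and $(S,L)$ is feasible. Its objective value is
$$\gamma+\gamma\,\frac{n-1}{2n}+\frac1{20}<\gamma+1.$$
Thus no choice of $\gamma$ makes $(S_0,L_0)$ a minimizer of \eqref{equ:p}, while \eqref{equ:pD} recovers it by Corollary \ref{cor:cw}(a).
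\end{example}

\end{document}
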